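\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{question*}{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vtheta}{\bm{\theta}}
\newcommand{\vvtheta}{\vec{\bm{\theta}}}
\newcommand{\vdelta}{\bm{\delta}}
\newcommand{\vvdelta}{\vec{\bm{\delta}}}
\newcommand{\mA}{\bm{A}}
\newcommand{\vb}{\bm{b}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vp}{\bm{p}}
\newcommand{\vs}{\bm{s}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vx}{\bm{x}}

\title{Multi-agent Performative Prediction:\\ A Short Proof of Global Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Piliouras and Yu proved that when several agents predict an outcome that their
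own models influence, exponentiated gradient descent with small constant
learning rates converges to the performatively stable point. We prove this
theorem in half a page, directly from the update rule and the inequalities
$\ln z\le z-1$ and $e^{-z}\le 1-z+z^2$ (for $|z|\le1$). The proof uses neither a
continuous-time approximation nor the theory of mirror descent, and it does
without three hypotheses of the original statement. Replacing one estimate by
Hoeffding's lemma gives the best learning rate bound that is valid for all
regression targets. We also give a short proof of the companion chaos theorem,
under an asymmetry condition that the original proof uses and that cannot be
omitted.
\end{abstract}

\section{Introduction}

In performative prediction~\cite{perdomo}, deploying a model changes the
distribution on which the model is evaluated. Piliouras and Yu~\cite{PY}
extended this framework to several agents who predict the same outcome. Their
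main theorem~\cite[Theorem~4.1]{PY} says that sufficiently cautious agents
converge to the performatively stable point.

The proof in~\cite{PY} occupies three appendices. It shows that a differential
equation converges, follows that equation by Gronwall's inequality until the
iterates are near the stable point, and then estimates the vanishing and the
supporting coordinates separately. The last stage needs a nondegeneracy
assumption. The underlying difficulty is that the stable point may lie on the
boundary of the simplex. The gradient need not vanish there, so the usual
second-order error of a constant-size step does not tend to zero.

\begin{question*}
Can convergence be read directly from the update rule, by one estimate that
holds wherever the stable point lies?
\end{question*}

\subsection{The model}
We work in the model of~\cite{PY}. Each of $n$ agents chooses a linear
predictor with coefficients in the probability simplex and suffers squared
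loss. Agent $i$ shifts the outcome by $-\lambda_i$ times its own prediction.
In every round, each agent takes one exponentiated gradient step on the
current distribution, with its own constant learning rate $\eta_i$.

\subsection{Our results}
The answer is yes. At the stable point, no vertex of the simplex gives a
descent direction. The gradient at that point therefore contributes factors of
at most $1$ to the suitably centered normalizing sum of the update, and we can
delete these factors. The remaining exponents are linear in the displacement
from the stable point. For small learning rates, their first-order term then
dominates their second-order term on the entire state space.

This proves Theorem~\ref{thm:converge}, which contains
\cite[Theorem~4.1]{PY}. We do not assume that the stable point is proper, that
fixed points are isolated, or that the ratios $\eta_i/\eta_j$ are bounded.
The proof cites no other result. A reader interested only in it needs
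equations \eqref{eq:grad}--\eqref{eq:stable}, Proposition~\ref{prop:exist},
and the proof following Theorem~\ref{thm:converge}.

We add two complements. Theorem~\ref{thm:sharp} makes the admissible learning
rate explicit and shows that it is sharp for every feature covariance and all
influence parameters. Theorem~\ref{thm:chaos} is the chaos
theorem~\cite[Theorem~4.6]{PY}, with a hypothesis restored that is missing
from its statement.

\paragraph{Related work}
The shortest earlier arguments known to us come from mirror descent. They were
not written for this model, but they apply once each agent's entropy is
weighted by $\lambda_i/\eta_i$. One is the relative smoothness
analysis~\cite{BDX,BBT,LFN}. It requires a convex potential for the game, the
description of the update as a proximal step, a three-point inequality, a
comparison of the potential with the entropy such as Pinsker's inequality, and
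a descent lemma.

The other, and the closest to our proof, is due to Azizian, Iutzeler, Malick
and Mertikopoulos~\cite[Lemma~2 and Proposition~2]{AIMM}. The idea of
subtracting the gradient at the solution appears there, for general Bregman
methods. Their convergence theorem is local, but their argument is global
under global strong monotonicity. It passes through a three-point inequality
for the proximal step, and then removes the next iterate from the bound by
strong convexity of the regularizer, which for entropy is Pinsker's
inequality. We reach a descent inequality of the same kind without these
steps. For the exponential update, the subtraction is just monotonicity of
$\exp$, and the next iterate never appears on the right-hand side. This
shortcut is our contribution to the proof.

The other ingredients are classical. Measuring progress by relative entropy
and bounding the logarithm of the normalizing sum is the method of Kivinen and
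Warmuth~\cite{KW} and of Freund and Schapire~\cite{FS}; the former also use a
bound of Hoeffding type. Weighting the players to obtain monotonicity goes
back to Rosen~\cite{Rosen}. Malitsky and Posch~\cite{MP} use the same
quadratic bound on the exponential for consistent linear systems, where the
gradient does vanish at a solution. Our chaos proof adapts that of Chotibut,
Falniowski, Misiurewicz and Piliouras~\cite[Theorem~3.11]{CFMP}.

\section{Preliminary}

\subsection{Multi-agent Performative Prediction}
Let $d\ge2$, and let $\Theta\subset\R^d$ be the probability simplex, with
vertices $\ve_1,\dots,\ve_d$. A \emph{model profile} is a point
$\vvtheta=(\vtheta^1,\dots,\vtheta^n)\in\Theta^n$. It is \emph{interior} if
all its coordinates $\theta^i_k$ are positive. The agents have influence
parameters $\lambda_1,\dots,\lambda_n>0$, and $L_n:=\sum_i\lambda_i$.

A feature $\vx\in\R^d$ and a noise term $x_0\in\R$ are drawn from a fixed
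joint distribution with finite second moments. For a fixed
$\vtheta^0\in\R^d$, deploying $\vvtheta$ produces the outcome
$y=\langle\vtheta^0-\sum_j\lambda_j\vtheta^j,\vx\rangle+x_0$. A model
$\vtheta'$ then has loss
$\ell(\vvtheta,\vtheta'):=\E[(y-\langle\vtheta',\vx\rangle)^2]$.
Put $\mA:=\E[\vx\vx^\top]$, $\vb:=\mA\vtheta^0+\E[x_0\vx]$, and
$\|\vv\|_{\mA}^2:=\vv^\top\mA\vv$. Up to an additive constant, the loss is
$\|\vv\|_{\mA}^2-2\langle\vb,\vv\rangle$ with
$\vv=\vtheta'+\sum_j\lambda_j\vtheta^j$. Its gradient in $\vtheta'$ at
$\vtheta'=\vtheta^i$ is
\begin{equation}\label{eq:grad}
  \vg^i(\vvtheta)=2\mA\Big(\vtheta^i+\sum_j\lambda_j\vtheta^j\Big)-2\vb .
\end{equation}
A profile $\vvtheta_*$ is \emph{performatively stable} if each $\vtheta^i_*$
minimizes $\ell(\vvtheta_*,\cdot)$ on $\Theta$. It is \emph{performatively
optimal} if it minimizes the total loss $\sum_j\ell(\vvtheta,\vtheta^j)$ on
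$\Theta^n$.

\subsection{Learning dynamics}
With learning rates $\eta_1,\dots,\eta_n>0$, the agents update by
exponentiated gradient~\cite{KW}:
\begin{equation}\label{eq:dy}
  \theta^i_{t+1,k}
  =\frac{\theta^i_{t,k}\exp(-\eta_i g^i_k(\vvtheta_t))}
        {\sum_l\theta^i_{t,l}\exp(-\eta_i g^i_l(\vvtheta_t))},
  \qquad t\ge0,\ i\in[n],\ k\in[d].
\end{equation}
An interior profile stays interior under this update.

\subsection{Dynamical system}
The following is used only in Section~\ref{sec:chaos}. A self-map $f$ of a
metric space is \emph{Li-Yorke chaotic} if there is an uncountable set in
which any two distinct points $x,x'$ satisfy
\[
  \liminf_t \operatorname{dist}(f^t(x),f^t(x'))=0
  <\limsup_t \operatorname{dist}(f^t(x),f^t(x')).
\]
Li and Yorke~\cite{LY} proved that a continuous self-map of an interval with a
point of least period three is Li-Yorke chaotic and has points of every least
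period.

\section{Multi-agent Performative Learning: Stability and Optimality}

A differentiable convex function attains its minimum over $\Theta$ at a point
exactly when its derivative from that point toward every vertex is
nonnegative. Hence $\vvtheta_*$ is performatively stable if and only if
\begin{equation}\label{eq:stable}
  \langle\vg^i(\vvtheta_*),\,\ve_k-\vtheta^i_*\rangle\ge0
  \qquad\text{for all } i\in[n],\ k\in[d].
\end{equation}
The next proposition is known from~\cite[Section~3]{PY}, and we prove it for
completeness. Only its first assertion is needed for convergence.

\begin{proposition}[existence]\label{prop:exist}
There is a performatively stable point. It can be chosen to be performatively
optimal.
\end{proposition}

\begin{proof}
Let $\vp$ minimize $(1+L_n)\|\vp\|_{\mA}^2-2\langle\vb,\vp\rangle$ on
$\Theta$, and put $\vvtheta_*=(\vp,\dots,\vp)$. The gradient of this function
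at $\vp$ equals $\vg^i(\vvtheta_*)$ for every $i$, so \eqref{eq:stable} holds.

The total loss is convex, and its gradient in $\vtheta^i$ is
$\vg^i+\lambda_i\sum_j\vg^j$. At $\vvtheta_*$ this equals
$(1+n\lambda_i)\vg^i$, so \eqref{eq:stable} also gives optimality.
\end{proof}

\section{Multi-agent Performative Learning: Convergence and Chaos}

\subsection{Converging with Small Learning Rate}

\begin{theorem}[Convergence]\label{thm:converge}
Fix $n,d,\mA,\vb$ and $\lambda_1,\dots,\lambda_n$, with $\mA$ positive
definite. Then the performatively stable point $\vvtheta_*$ is unique, and
there is $\eta_*>0$ such that the dynamics \eqref{eq:dy} satisfy
$\lim_{t\to\infty}\vvtheta_t=\vvtheta_*$ for every interior $\vvtheta_0$ and
all learning rates with $\max_i\eta_i\le\eta_*$.
\end{theorem}

The proof shows that a weighted cross entropy falls in every round by at least
a fixed multiple of the squared distance to $\vvtheta_*$.

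\begin{proof}
Let $\vvtheta_*$ be any stable point. For $\vvtheta\in\Theta^n$, write
$\vvdelta:=\vvtheta-\vvtheta_*$, $\vs:=\sum_j\lambda_j\vdelta^j$, and
\[
  u^i_k:=\langle\vg^i(\vvtheta)-\vg^i(\vvtheta_*),\,\ve_k-\vtheta^i_*\rangle
        =2\langle\mA(\vdelta^i+\vs),\,\ve_k-\vtheta^i_*\rangle .
\]
Since $\sum_k\theta^i_k(\ve_k-\vtheta^i_*)=\vdelta^i$, we have
\begin{equation}\label{eq:Q}
  \sum_{i,k}\lambda_i\theta^i_k u^i_k=2Q(\vvdelta),
  \qquad\text{where}\quad
  Q(\vvdelta):=\sum_i\lambda_i\|\vdelta^i\|_{\mA}^2+\|\vs\|_{\mA}^2 .
\end{equation}
Each $u^i_k$ is a linear form in $\vvdelta$, the quadratic form $Q$ is
positive definite, and $\Theta^n$ is bounded. So there is $\eta_*>0$ such
that, on all of $\Theta^n$,
\begin{equation}\label{eq:eta}
  \eta_*\max_{i,k}|u^i_k|\le1
  \qquad\text{and}\qquad
  \eta_*\sum_{i,k}\lambda_i(u^i_k)^2\le Q(\vvdelta).
\end{equation}

Suppose $\max_i\eta_i\le\eta_*$. For interior $\vvtheta$, define
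\[
  V(\vvtheta):=\sum_{i,k}\frac{\lambda_i}{\eta_i}\,
               \theta^i_{*,k}\ln\frac1{\theta^i_k}\ \in[0,\infty),
\]
and let $\vvtheta_+$ be the image of $\vvtheta$ under \eqref{eq:dy}. Then
\begin{align}
  V(\vvtheta_+)-V(\vvtheta)
  &=\sum_i\frac{\lambda_i}{\eta_i}\ln\sum_k\theta^i_k\,
      e^{-\eta_i\langle\vg^i(\vvtheta),\,\ve_k-\vtheta^i_*\rangle}
      &&\text{by \eqref{eq:dy} and }\textstyle\sum_k\theta^i_{*,k}=1\notag\\
  &\le\sum_i\frac{\lambda_i}{\eta_i}\ln\sum_k\theta^i_k\,e^{-\eta_i u^i_k}
      &&\text{by \eqref{eq:stable}}\label{eq:key}\\
  &\le\sum_{i,k}\lambda_i\theta^i_k\big(-u^i_k+\eta_i(u^i_k)^2\big)\notag\\
  &\le-Q(\vvdelta)
      &&\text{by \eqref{eq:Q} and \eqref{eq:eta}.}\notag
\end{align}
The third line uses $\ln z\le z-1$, followed by $e^{-z}\le1-z+z^2$ for
$|z|\le1$, which applies by \eqref{eq:eta}.

Summing along the trajectory gives
$\sum_{t\ge0}Q(\vvtheta_t-\vvtheta_*)\le V(\vvtheta_0)<\infty$. Therefore
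$\vvtheta_t\to\vvtheta_*$. Any two stable points are limits of one trajectory
with small enough learning rates, so they coincide.
\end{proof}

\subsubsection*{From Convergence to the Sharp Learning Rate}
Inequality \eqref{eq:key} holds for all learning rates, and it loses nothing
in the worst case. Let
\[
  D:=\max_{k,l\in[d]}\|\ve_k-\ve_l\|_{\mA}^2
    =\max_{k,l\in[d]}\E[(x_k-x_l)^2].
\]

\begin{theorem}[Threshold]\label{thm:sharp}
Fix $n,d,\lambda_1,\dots,\lambda_n$ and a positive definite $\mA$.
\begin{enumerate}
\item If $\max_i\eta_i<\frac{4}{(1+L_n)D}$, then for every $\vb$, every
interior trajectory of \eqref{eq:dy} converges to the stable point.
\item If all agents use one learning rate $\eta>\frac{4}{(1+L_n)D}$, then for
some $\vb$, the dynamics \eqref{eq:dy} have an interior orbit of least period
two.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. For the symmetric one-dimensional
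map, this threshold was found in~\cite[Theorem~3.9]{CFMP}. In the three
noiseless simulations of~\cite[Section~5]{PY}, the product $\eta(1+L_n)D$
equals $0.15$, $1.2$ and $7.5$. The theorem covers the first two, which are
the runs observed to converge.

\subsection{Chaos with Constant Learning Rate}\label{sec:chaos}
We now fix the learning rate and let the collective influence grow.

\begin{theorem}[Chaos]\label{thm:chaos}
Let $d=2$, and fix $\mA$, $\vb$ and a common learning rate $\eta>0$. Suppose
that $A_{1,2}<\min(A_{1,1},A_{2,2})$, as holds under strict diagonal
dominance, and that $A_{1,1}\ne A_{2,2}$. Then there is $L^*$ such that,
whenever $L_n\ge L^*$, the dynamics \eqref{eq:dy} are Li-Yorke chaotic and
have periodic orbits of every period.
\end{theorem}

We use the test point of~\cite[Theorem~3.11]{CFMP}. The inequalities it must
satisfy are strict, so they survive the dependence of the fixed point on
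$L_n$.

\begin{proof}
The profiles in which every agent uses the same model $(x,1-x)$ form an
invariant segment. By \eqref{eq:grad}, on this segment
$\eta(g^i_1-g^i_2)=\alpha(x-\beta)$, where $D=A_{1,1}-2A_{1,2}+A_{2,2}>0$ and
\[
  \alpha=2\eta(1+L_n)D,\qquad
  \beta=\beta_\infty+\frac{b_1-b_2}{(1+L_n)D},\qquad
  \beta_\infty=\frac{A_{2,2}-A_{1,2}}{D}.
\]
So \eqref{eq:dy} restricts to the continuous map
$f(x)=x/(x+(1-x)e^{\alpha(x-\beta)})$ of $[0,1]$. For $0<x<1$, one step
subtracts $\alpha(x-\beta)$ from $\ln\frac{x}{1-x}$. Hence $f^3(x)=x$ whenever
$S(x):=x+f(x)+f^2(x)$ equals $3\beta$.

Exchanging the two coordinates if necessary, assume $A_{2,2}<A_{1,1}$, so that
$0<\beta_\infty<1/2$. Fix $a$ with $\max(0,3\beta_\infty-1)<a<\beta_\infty$.
As $L_n\to\infty$, we have $\beta\to\beta_\infty$ and $f(a)\to1$. Thus, for
all large $L_n$,
\[
  a<\beta\qquad\text{and}\qquad S(0)=0<3\beta<a+f(a)\le S(a).
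\]
By continuity, $S(x)=3\beta$ for some $x\in(0,a)$. Since $x<\beta$, we have
$f(x)>x$, so $x$ has least period three. The theorem of Li and Yorke finishes
the proof.
\end{proof}

The condition $A_{1,1}\ne A_{2,2}$ is absent from the statement
of~\cite[Theorem~4.6]{PY}, but its proof uses it through the hypothesis
$\beta_\infty<1/2$ of~\cite[Lemma~4.7]{PY}. It cannot be omitted. Take $n=1$,
$\mA=\bm I$ and $\vb=\bm0$. Then $f$ is the whole system, and $\beta=1/2$ for
every $L_n$. By~\cite[Theorem~3.8]{CFMP}, for $\beta=1/2$ and any $\alpha>0$,
every trajectory of $f$ in $(0,1)$ converges to a fixed point or to an orbit
of period two. The endpoints are fixed, so this system has neither period
three nor Li-Yorke chaos.

\section{Conclusion}
Global stability in this model follows from one estimate on the normalizing
sum of the update. Beyond the stability condition \eqref{eq:stable}, the proof
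of Theorem~\ref{thm:converge} uses only two facts:
$|u^i_k|=O(\|\vvdelta\|)$, and $\sum_{i,k}\lambda_i\theta^i_ku^i_k$ is at
least a positive multiple of $\|\vvdelta\|^2$. It therefore applies to any
other loss and distribution map with these properties, whether or not the
resulting game has a potential.

\appendix
\section{Proof and Details for Theorem~\ref{thm:sharp}}\label{app:sharp}
This appendix is not needed for Theorem~\ref{thm:converge}. We keep the
notation of its proof.

\begin{proof}[Proof of part 1]
Hoeffding's lemma~\cite{Hoeffding} states that $\ln\E e^{X}\le\E X+r^2/8$ for
a random variable $X$ with values in an interval of length $r$. Apply it to
each term of \eqref{eq:key}, with $X=-\eta_iu^i_k$ and $k$ drawn from
$\vtheta^i$. By Cauchy--Schwarz,
\[
  |u^i_k-u^i_l|=2|\langle\mA(\vdelta^i+\vs),\ve_k-\ve_l\rangle|
  \le2\sqrt D\,\|\vdelta^i+\vs\|_{\mA}.
\]
Together with \eqref{eq:Q}, this gives
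\[
  V(\vvtheta_+)-V(\vvtheta)
  \le-2Q(\vvdelta)
     +\frac D2\Big(\max_i\eta_i\Big)\sum_i\lambda_i\|\vdelta^i+\vs\|_{\mA}^2 .
\]
Cauchy--Schwarz also gives
$\|\vs\|_{\mA}^2\le L_n\sum_i\lambda_i\|\vdelta^i\|_{\mA}^2$, and hence
\[
  \sum_i\lambda_i\|\vdelta^i+\vs\|_{\mA}^2
  =\sum_i\lambda_i\|\vdelta^i\|_{\mA}^2+(2+L_n)\|\vs\|_{\mA}^2
  \le(1+L_n)Q(\vvdelta).
\]
Thus $V(\vvtheta_+)-V(\vvtheta)\le-\gamma Q(\vvdelta)$, where
$\gamma:=2-\frac12(1+L_n)D\max_i\eta_i>0$. Summing along the trajectory, we
get $\sum_tQ(\vvtheta_t-\vvtheta_*)\le V(\vvtheta_0)/\gamma$, so
$\vvtheta_t\to\vvtheta_*$.
\end{proof}

\begin{proof}[Proof of part 2]
Put $c:=\eta(1+L_n)$, and label the coordinates so that
$D=\|\ve_1-\ve_2\|_{\mA}^2$. Since $cD>4$, there is an interior
$\vp\in\Theta$, close to $(\ve_1+\ve_2)/2$, with $1/p_1+1/p_2<cD$. Take
$\vb:=(1+L_n)\mA\vp$, which is attained by a suitable $\vtheta^0$ because
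$\mA$ is invertible. When all agents use the model $\vp+\vw$, equation
\eqref{eq:grad} gives $\eta\vg^i=2c\mA\vw$.

Let $h(\vtheta):=\sum_k\theta_k\ln\theta_k$, with $0\ln0=0$. Let $\vw$
minimize the continuous function
\[
  F(\vw):=h(\vp+\vw)+h(\vp-\vw)-c\|\vw\|_{\mA}^2
\]
on the compact set $\{\vw:\vp\pm\vw\in\Theta\}$. For small $\epsilon>0$,
\[
  F(\epsilon(\ve_1-\ve_2))-F(\bm0)
  =\epsilon^2\Big(\frac1{p_1}+\frac1{p_2}-cD\Big)+O(\epsilon^4)<0,
\]
so $\vw\ne\bm0$. For $0<\tau<1$,
\[
  \frac{d}{d\tau}F(\tau\vw)
  =\sum_kw_k\ln\frac{p_k+\tau w_k}{p_k-\tau w_k}-2c\tau\|\vw\|_{\mA}^2 ,
\]
and every term of the sum is nonnegative. If $|w_k|=p_k$ for some $k$, this
derivative would tend to $+\infty$ as $\tau\uparrow1$, contradicting
minimality. Hence $\vp+\vw$ and $\vp-\vw$ are interior.

The first-order condition on the hyperplane $\sum_kw_k=0$ now says that
\[
  \ln(p_k+w_k)-\ln(p_k-w_k)-2c(\mA\vw)_k
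\]
does not depend on $k$. Equivalently, $(p_k\pm w_k)e^{\mp2c(\mA\vw)_k}$ is
proportional to $p_k\mp w_k$ as $k$ varies. So \eqref{eq:dy} exchanges the
distinct profiles $(\vp+\vw,\dots,\vp+\vw)$ and $(\vp-\vw,\dots,\vp-\vw)$.
\end{proof}

\end{document}
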